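# A SHORT CONVERGENCE PROOF FOR YAMAMOTO'S PATH FOLLOWING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamamoto's algorithm finds a stationary point of an affine function on a polytope from an arbitrary starting point $w$, by computing basic optimal solutions of linear programs with $n+1$ equations. We give a short proof of its finite convergence, for every polytope and under the nondegeneracy assumption of the original proof. To a point $x$ we attach two faces: the face through which the ray from $w$ through $x$ leaves the polytope, and the face that minimizes the linear form given by the function value at $x$. One dimension count shows that, at every turn of the algorithm, the first is a facet of the second. The algorithm therefore walks in a graph of faces whose degrees are at most two. No theory of subdivided manifolds is needed. The same graph gives Yamamoto's path theorem under its original regular value assumption.

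## 1. Introduction

Let $\Omega=\{x\in R^n : a^i\cdot x\le b_i \text{ for } i\in M\}$ be a nonempty polytope, with $M$ finite, and let $f(x)=Dx+c$ be an affine function from $R^n$ to $R^n$. A point $\hat x\in\Omega$ is *stationary* if

(1.1) $\quad f(\hat x)\cdot\hat x\le f(\hat x)\cdot x$ for all $x\in\Omega$.

The matrix $D$ is arbitrary. The polytope need not be simple or full dimensional, and its constraints may be redundant.

Eaves [5] computed stationary points by Lemke's method [8]. Yamamoto [12] gave an algorithm that starts at any $w\in\Omega$ and works with only $n+1$ equations. Under a regular value assumption he proved that a certain piecewise linear path leads from $w$ to a stationary point [12, Theorem 3.2]. Under a nondegeneracy assumption he proved that the algorithm finds a stationary point in finitely many iterations [12, Theorem 4.11]. His proof builds a primal-dual pair of subdivided manifolds in the sense of Kojima and Yamamoto [7], computes the boundary of the resulting manifold, and applies Eaves' theorem on piecewise linear maps [4]. Ten further lemmas match the algorithm with the path.

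Later path following methods include those of Dai, Sekitani and Yamamoto [2] for structured polytopes, Dai and Talman [3] for unbounded polyhedra, and von Stengel, van den Elzen and Talman [10] for games. Cao and Ferris [1] and Kim, Huber and Ferris [6] apply Eaves' theory to the normal manifold of a polyhedron. These papers treat other algorithms, and we know of no other convergence proof for the one in [12]. The usual argument on adjacent bases does not apply to it directly, because one segment of the path may take many pivots and one turning point may have many bases.

In this paper we prove both theorems, under their original assumptions, from linear programming duality and elementary facts about faces of polytopes [13]. We describe the position of a point $x$ by two faces $E(x)$ and $G(x)$ that do not depend on a basis. The pieces of the path containing $x$ correspond to faces between these two, and the single chain of inequalities (4.5) shows that no face lies strictly between them at a turning point. The equality cases of the same chain justify the steps of the algorithm.

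The algorithm, the path and the count of basic variables come from [12]. The final argument on a graph of degree at most two is that of Lemke and Howson [9] (see Todd [11] for an abstract version), and the word "door" is traditional in that setting.

Section 2 introduces the two faces and proves two local lemmas. Section 3 defines the graph and derives the path theorem. Section 4 states the algorithm and proves its convergence, without using the path theorem. Section 5 discusses degeneracy and compares the proofs.

## 2. Exit Faces and Optimal Faces

Fix $w\in\Omega$. We count $\emptyset$ as a face of dimension $-1$, so it is the only facet of a vertex. For a set $X$ we write $y\perp X$ if $y\cdot z$ is constant for $z\in X$. For a face or point $X$ of $\Omega$ and for $J\subseteq M$, put

$$I(X)=\{i\in M : a^i\cdot z=b_i \text{ on } X\},\qquad F(J)=\{z\in\Omega : a^i\cdot z=b_i\text{ for } i\in J\}.$$

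Let $\mathcal F$ be the set of nonempty faces not containing $w$. For $F\in\mathcal F\cup\{\emptyset\}$ let $wF$ be the convex hull of $\{w\}\cup F$. Since $w\notin\operatorname{aff}F$, this is a pyramid of dimension $\dim F+1$. If $E$ is a facet of $F$, then $wE$ is a facet of $wF$.

The *optimal face* of $x\in R^n$ is

$$G(x)=\operatorname{argmin}\{f(x)\cdot z : z\in\Omega\}.$$

Thus $x$ is stationary if and only if $x\in G(x)$. For a nonempty face $F$, let $F^*$ be the cone generated by the $a^i$ with $i\in I(F)$. Linear programming duality gives

(2.1) $\quad F\subseteq G(x)$ if and only if $-f(x)\in F^*$.

A vertex that is not optimal remains so under a small change of the objective. Hence, for $x'$ near $x$,

(2.2) $\quad G(x')\subseteq G(x)$, with equality if $f(x')\perp G(x)$.

For $x\in\Omega\setminus\{w\}$ let $z(x)$ be the last point of $\Omega$ on the ray from $w$ through $x$. The *exit face* $E(x)$ is the face having $z(x)$ in its relative interior. It does not contain $w$, since otherwise the ray would continue inside it. We put $E(w)=\emptyset$.

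Every point $z$ of a face $F\in\mathcal F$ is the last point of $\Omega$ on its ray. Otherwise $z$ would lie strictly between $w$ and another point of $\Omega$, forcing $w\in F$. Therefore, for $F\in\mathcal F$ and $x\in\Omega$,

(2.3) $\quad x\in wF$ if and only if $E(x)\subseteq F$.

If $x\notin E(x)$, then $x$ equals $w$ or lies strictly between $w$ and $z(x)$. So

(2.4) $\quad$ if $x\notin E(x)$, then $x$ is in the relative interior of $wE(x)$.

The pieces of the path will be among the sets

(2.5) $\quad S(F)=\{x\in wF : F\subseteq G(x)\}=\{x\in\Omega : E(x)\subseteq F\subseteq G(x)\},\qquad F\in\mathcal F.$

By (2.1), each is a polytope, possibly empty. Since $G(x)$ is convex,

(2.6) $\quad$ a point $x\in S(F)$ is stationary if $x\in F$ or $w\in G(x)$.

Finally, for faces $E\subseteq G$ with $w\notin E$, define the affine space

$$L(E,G)=\{x\in\operatorname{aff}(wE) : f(x)\perp G\}.$$

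The space $L(F,F)$ contains $S(F)$, and it is given by $\dim F$ linear equations in a space of dimension $\dim F+1$. Hence

(2.7) $\quad\dim L(F,F)\ge1$ whenever $S(F)\ne\emptyset$.

**Lemma 2.1.** If $x$ is an extreme point of $S(F)$ and $x\notin F$, then $E(x)\neq G(x)$.

*Proof.* Otherwise $E(x)=F=G(x)$. By (2.4) and (2.2), every point of $L(F,F)$ near $x$ lies in $S(F)$. By (2.7), $x$ is not extreme. //

We call $x\in\Omega$ a *door* if

$$x\notin E(x),\qquad E(x)\text{ is a facet of }G(x),\qquad L(E(x),G(x))=\{x\}.$$

By (2.5), a door $x$ can lie in $S(F)$ only for $F=E(x)$ or $F=G(x)$.

**Lemma 2.2.** Let $x$ be a door, $E=E(x)$ and $G=G(x)$. Let $F\in\mathcal F$ be one of these two faces, and define an affine function $\varphi$ as follows.

(a) If $F=G$, take any $p\perp wE$ with $p\cdot(v-w)<0$ for some $v\in G$, and put $\varphi(x')=p\cdot(x'-w)$.

(b) If $F=E$, take any $q$ parallel to $\operatorname{aff}G$ with $q\cdot a^k<0$ for some $k\in I(E)$, and put $\varphi(x')=-q\cdot f(x')$.

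Then $L(F,F)$ is a line, and $S(F)$ is a segment of positive length. One end-point is $x$, and the other is the unique minimizer of $\varphi$ on $S(F)$.

*Proof.* Such vectors exist: $p$ can be an outer normal of the facet $wE$ of $wG$, and $q$ can be a vector from a point of $E$ to a point of $G\setminus E$. We claim that for $x'\in L(F,F)$:

(i) $\varphi(x')=0$ if and only if $x'\in L(E,G)$, that is, $x'=x$;

(ii) $\varphi(x')\le0$ is necessary for $x'\in S(F)$, and is sufficient when $x'$ is near $x$.

In case (a), $\varphi\le0$ is the inequality that defines the facet $wE$ of $wG$ within $\operatorname{aff}(wG)$. This gives (i) and necessity. By (2.4), $x$ lies on no other facet of $wG$, and by (2.2), $G(x')=G$ for $x'\in L(G,G)$ near $x$. This gives sufficiency.

In case (b), both $f(x')\cdot z$ and $a^k\cdot z$ are constant on the facet $E$ of $G$, and the latter is not constant on $G$. So, fixing $z^0\in E$, there is a number $\beta$ with

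$$f(x')\cdot(z-z^0)=\beta\,(b_k-a^k\cdot z)\quad\text{for all } z\in\operatorname{aff}G.$$

Taking $z=z^0+q$ gives $\varphi(x')=\beta\,q\cdot a^k$. Thus $\varphi(x')=0$ means $f(x')\perp G$, which is (i). Also $\varphi(x')\le0$ means $\beta\ge0$, that is, the points of $E$ minimize $f(x')\cdot z$ over $G$. This is necessary for $x'\in S(E)$. Near $x$ it is sufficient, because $x'\in wE$ by (2.4) and $G(x')\subseteq G$ by (2.2).

By (i), $\varphi$ has exactly one zero on $L(F,F)$. By (2.7), $L(F,F)$ is therefore a line with coordinate $\varphi$. By (ii), the polytope $S(F)$ is an interval $-\delta\le\varphi\le0$ of this line, with $\delta>0$. //

## 3. Graph Model of the Algorithm

Let $\Gamma$ be the graph with node set $\mathcal F\cup\{\emptyset\}$ in which each door $x$ with $w\notin G(x)$ is an edge joining $E(x)$ and $G(x)$.

**Lemma 3.1.** Each node of $\Gamma$ has degree at most two, and $\emptyset$ has degree at most one. Consequently, a walk from $\emptyset$ that never uses an edge twice in succession visits no node twice.

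*Proof.* By Lemma 2.2, an edge at $F\in\mathcal F$ is an end-point of the segment $S(F)$. Only $w$ can be an edge at $\emptyset$. Hence the component of $\emptyset$ is a simple path starting at $\emptyset$, and the walk must follow it. //

For the path theorem we recall the terms of [12]. The *cells* are the $(n+1)$-dimensional polyhedra $wF\times F^*$ with $F\in\mathcal F$. On their union put $h(x,y)=y+f(x)$. Zero is a *regular value* of $h$ if $\dim h(B)=n$ for every face $B$ of a cell such that $B$ contains a zero of $h$. The *boundary* is the union of the facets that belong to exactly one cell.

We use two standard facts about nonempty faces $F\subseteq G$. The cone $G^*$ spans the space $\{y: y\perp G\}$, of dimension $n-\dim G$, and $G^*$ is a face of $F^*$.

**Theorem 3.2** (Yamamoto [12, Theorem 3.2]). Suppose that $w$ is not stationary and that zero is a regular value of $h$. Then $(w,-f(w))\in h^{-1}(0)$, and its connected component in $h^{-1}(0)$ is a simple path of finitely many segments. The path runs from $(w,-f(w))$ to a point $(\hat x,-f(\hat x))$ with $\hat x$ stationary, and both ends lie on the boundary.

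*Proof.* By (2.1), the zeros of $h$ in $wF\times F^*$ are the points $(x,-f(x))$ with $x\in S(F)$. We first show that

(3.1) $\quad$ every $x\in\Omega$ with $E(x)\subsetneq G(x)$ is a door.

Write $E=E(x)$ and $G=G(x)$. The set $B=wE\times G^*$ is a face of the cell of $E$, or of the cell of $G$ if $x=w$. It contains the zero $(x,-f(x))$ and has dimension $n+1+\dim E-\dim G\le n$. By regularity, $\dim B=n$ and $h$ is one-to-one on $\operatorname{aff}B$. So $E$ is a facet of $G$ and $L(E,G)=\{x\}$. The smaller face $E\times G^*$ contains no zero, so $x\notin E$. This proves (3.1).

In particular $w$ is an edge of $\Gamma$. Let $\emptyset,F_1,\dots,F_N$ be the component of $\emptyset$, with successive edges $x^0=w,x^1,\dots,x^{N-1}$. By Lemma 2.2, $S(F_j)=[x^{j-1},x^j]$ for $1\le j\le N$, where the last end-point $x^N$ is not an edge. If $x^N\notin F_N$, then $x^N$ is a door by Lemma 2.1 and (3.1), so $w\in G(x^N)$. In either case $x^N$ is stationary by (2.6).

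By (2.5) and (3.1), a common point of $S(F)$ and $S(F')$ with $F\ne F'$ is an edge joining $F$ and $F'$. Hence the segments $S(F_j)$ form a simple path that meets none of the finitely many other closed sets $S(F)$. Its image under $x\mapsto(x,-f(x))$ is thus a component of $h^{-1}(0)$, and each end lies in just one cell $wF\times F^*$. The image of the line $L(F,F)$ lies in the affine hull of that cell and leaves the cell at that end. So the end lies in a facet, and this facet belongs to no other cell. //

## 4. The Algorithm

For $I\subseteq M$ let $U(I)$ be the vertex set of $F(I)$. Let $A(I)$ be the set of solutions $(\lambda,\mu)\ge0$ of the $n+1$ equations

(4.1) $\quad\displaystyle\sum_{i\in I}\mu_ia^i+\sum_{u\in U(I)}\lambda_uDu+\lambda_wDw=-c,\qquad\sum_{u\in U(I)}\lambda_u+\lambda_w=1.$

With a solution we associate

(4.2) $\quad\displaystyle x=\sum_{u\in U(I)}\lambda_uu+\lambda_ww,\quad y=\sum_{i\in I}\mu_ia^i,\quad U_+=\{u\in U(I):\lambda_u>0\},\quad I_+=\{i\in I:\mu_i>0\}.$

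A solution is *basic* if the columns of its positive variables are linearly independent. As in [12], we assume *nondegeneracy*: for each $F\in\mathcal F$, every basic solution in $A(I(F))$ has $n+1$ positive variables.

The algorithm is as follows, with the step numbers of [12] in braces. Each minimization returns a basic optimal solution and updates (4.2).

> **Start** {1–4}. Find a vertex $v$ of $G(w)$. If $v=w$, output $w$ and stop. Otherwise set $I:=I(v)$ and $d:=0$, and minimize $-\lambda_v$ over $A(I)$.
>
> **Test** {5, 6, 17}. If $\lambda_w=0$ or $I_+\subseteq I(w)$, output $x$ and stop. Otherwise perform Up if $|U_+|=d+1$ and Down if not, and then repeat Test.
>
> **Up** {7–11}. Choose $k\in I$ with $a^k\notin\operatorname{span}\{a^i:i\in I_+\}$, and $v\in U(I_+)$ with $a^k\cdot v<b_k$. Choose $p$ with $p\cdot(u-w)=0$ for $u\in U_+$ and $p\cdot(v-w)<0$. Set $I:=I\cap I(v)$ and $d:=d+1$, and minimize $p\cdot x$ over $A(I)$.
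>
> **Down** {12–16}. Let $I'=\bigcap_{u\in U_+}I(u)$ and choose $k\in I'\setminus I$. Choose $q$ with $q\cdot a^i=0$ for $i\in I_+$ and $q\cdot a^k<0$. Set $I:=I'$ and $d:=d-1$, and minimize $q\cdot y$ over $A(I)$.

In [12], $p$ is taken in $\operatorname{aff}(U_+\cup\{v,w\})$ and $q$ in $\operatorname{span}\{a^i:i\in I_+\cup\{k\}\}$. Orthogonal projection onto these spaces preserves the conditions above, so these restrictions can always be met. Our proof covers all choices.

Let $I=I(F)$ with $F\in\mathcal F$. The first equation of (4.1) says $y=-f(x)$. So, by (2.1), $x$ ranges exactly over $S(F)$ as $(\lambda,\mu)$ ranges over $A(I)$. Every solution satisfies

(4.3) $\quad x\in F\iff\lambda_w=0,\qquad U_+\subseteq E(x),\qquad G(x)=F(I_+).$

The first statement holds because $w\notin\operatorname{aff}F$. For the second, if $U_+\ne\emptyset$, then $z(x)=\sum_{u\in U_+}\lambda_uu/(1-\lambda_w)$, and a face containing this point contains $U_+$. For the third, $y\cdot z\le\sum_i\mu_ib_i$ on $\Omega$, with equality exactly on the nonempty set $F(I_+)$.

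**Lemma 4.1.** Assume nondegeneracy. Take a basic solution in $A(I(F))$, where $F\in\mathcal F$, and put $E=E(x)$ and $G=G(x)$. If $\lambda_w>0$ and $E\ne G$, then $x$ is a door and

(4.4) $\quad|U_+|=\dim E+1,\qquad\operatorname{aff}U_+=\operatorname{aff}E,\qquad\operatorname{span}\{a^i:i\in I_+\}=\{y':y'\perp G\}.$

*Proof.* The $n+1$ columns of the positive variables are independent. Hence $U_+$ is affinely independent, the $a^i$ with $i\in I_+$ are linearly independent, and $|U_+|+|I_+|=n$. Since $E\subseteq F\subseteq G$ and $E\neq G$, (4.3) gives

(4.5) $\quad|U_+|-1\ \le\ \dim E\ <\ \dim G\ \le\ n-|I_+|\ =\ |U_+|.$

Both weak inequalities must be equalities. This proves (4.4) and shows that $E$ is a facet of $G$. Also $x\notin E$, because $\lambda_w>0$.

Now let $x'\in L(E,G)$. By (4.4), $x'$ is an affine combination of $U_+\cup\{w\}$, and $-f(x')$ is a linear combination of the $a^i$ with $i\in I_+$. The coefficients solve the equations (4.1) on the same independent columns as $(\lambda,\mu)$. Hence $x'=x$. //

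**Theorem 4.2** (Yamamoto [12, Theorem 4.11]). Assume nondegeneracy. For any starting point $w\in\Omega$ and any choices in the algorithm, every step can be carried out, and the algorithm outputs a stationary point after at most $|\mathcal F|$ minimizations over sets $A(I)$.

*Proof.* If $v=w$ in Start, then $w\in G(w)$ is stationary. Otherwise we show by induction that the algorithm follows a walk as in Lemma 3.1, one edge for each minimization, in the following sense.

(4.6) At each minimization, $I=I(F)$ and $d=\dim F$ for the current node $F\in\mathcal F$. Up to an additive constant, the objective is a function $\varphi$ of Lemma 2.2 for $F$ and the edge by which $F$ was entered.

For Start, use (2.1) and Carathéodory's theorem to write $-f(w)$ as a nonnegative combination of linearly independent $a^i$ with $i\in I(v)$. With $\lambda_w=1$ this is a basic solution in $A(I(v))$. By Lemma 4.1, $w$ is a door. Thus $G(w)=\{v\}$, and $w$ is an edge from $\emptyset$ to $\{v\}$. Moreover $-\lambda_v=p\cdot(x-w)$ for $p=(w-v)/\|w-v\|^2$. So (4.6) holds.

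Suppose (4.6) holds at some minimization. By Lemma 2.2 the minimum is attained, hence at a basic solution. The resulting $x$ is the end-point of $S(F)$ opposite to the entering edge. Put $E=E(x)$ and $G=G(x)$. By (4.3), Test stops exactly when $x\in F$ or $w\in G$, and then $x$ is stationary by (2.6).

If Test does not stop, Lemmas 2.1 and 4.1 show that $x$ is a door satisfying (4.4). It is therefore a second edge at $F$, and we extend the walk along it. By Lemma 3.1 the walk does not return to $\emptyset$, so $E\neq\emptyset$. For $k\in I(E)$ it follows that $a^k\perp G$ exactly when $k\in I(G)$. By (4.4),

(4.7) $\quad\{k\in I(E):a^k\notin\operatorname{span}\{a^i:i\in I_+\}\}=I(E)\setminus I(G),$

and this set is nonempty because $E\ne G$.

If $F=E$, then $|U_+|=d+1$ and Up is performed. By (4.7), $k$ exists and $k\notin I(G)$, so the vertex $v$ of $F(I_+)=G$ exists. Since $v\notin\operatorname{aff}E$, the set $E\cup\{v\}$ affinely spans $G$. Hence the new index set $I(E)\cap I(v)$ is $I(G)$. Also $v$ lies outside $\operatorname{aff}(wE)=\operatorname{aff}(U_+\cup\{w\})$, because $\dim wG>\dim wE$. So $p$ exists, and every choice is as in Lemma 2.2(a).

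If $F=G$, then $|U_+|=d$ and Down is performed. By (4.4), $I'=I(E)$. By (4.7), $k$ and $q$ exist. By (4.4) again, every choice of $q$ is parallel to $\operatorname{aff}G$. So the objective $q\cdot y=-q\cdot f(x)$ is as in Lemma 2.2(b).

In both cases (4.6) holds at the next node. By Lemma 3.1 no node is repeated, so Test stops after at most $|\mathcal F|$ minimizations. //

## 5. Remarks

(i) Degenerate problems are handled by the usual perturbation, as in [12, Section 5]. Replace $c$ by $c-(\varepsilon,\dots,\varepsilon^n)$. The right side of (4.1) then lies in any given proper subspace of $R^{n+1}$ for at most $n$ values of $\varepsilon$. So on some interval $0<\varepsilon<\varepsilon_0$ it is not in the span of any $n$ of the finitely many possible columns, and Theorem 4.2 applies. We may also take $\varepsilon_0$ so small that $G(w)$ is constant on this interval.

Run the algorithm for one such $\varepsilon$. If it stops in Start, then $w$ is stationary in the limit $\varepsilon=0$ as well. Otherwise no variable of the final basis vanishes on the interval, so this basis remains feasible at $\varepsilon=0$. Its solution there has no new positive variable and hence still meets the stopping condition. It gives a stationary point of the original problem by (4.3) and (2.6), which do not use nondegeneracy.

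(ii) The proof of Theorem 4.2 rests on Lemmas 2.1, 2.2, 3.1 and 4.1. The description (2.5) takes the place of the primal-dual pair, the theorem that it yields a manifold, and the computation of that manifold's boundary. Eaves' theorem is not needed, because Lemma 2.2 obtains each segment from the objective function that the algorithm minimizes on it. The separate rank arguments of [12, Lemmas 4.6–4.8] reduce to (4.5). The face structure of the cones $F^*$ enters only in Theorem 3.2, whose hypothesis is stated in terms of it.
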